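# Every Convex Gradient Resembles the Gradient of a Sharp Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Resemblance compares the expected directions of a stochastic process with the half-spaces of a gradient field $\nabla\phi$. Half-spaces ignore length, so we ask how evenly length can be distributed in a conservative field with almost the same half-spaces. We prove that for every $C^1$ convex or quasiconvex $\phi$ on $\mathbb R^k$ and every $\alpha>0$ there is a function $W$ such that, wherever $\nabla\phi\neq0$, the angle between $\nabla W$ and $\nabla\phi$ is at most $\alpha$ and $1\le\|\nabla W\|\le C$. The constant depends only on $k$ and $\alpha$. Thus the Kurdyka–Łojasiewicz inequality, which fails for some convex functions, holds for all of them in a uniform and two-sided form once an arbitrarily small rotation is allowed. Already in the plane, $C$ grows at least exponentially in $1/\alpha$. Since $W$ is Lipschitz, it absorbs arbitrary summable errors. We use it to determine exactly which learning rates make every locally bounded process that uniformly resembles a convex gradient converge to a point when the minimum is not unique.

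**Keywords:** stochastic process; resemblance; Lyapunov functions; convex functions; Kurdyka–Łojasiewicz inequality; variable metric

## 1. Introduction

Optimization algorithms seldom follow the gradient of their objective. The gradient is estimated with noise and bias, and then it is multiplied by a matrix that changes at every iteration. A useful Lyapunov function has to tolerate all of this.

In [1], Sánchez-López and Cerquides explain the convergence theorems of Bottou [2] and of Sunehag et al. [3] by one geometric property, *resemblance*: the expected directions of the process lie well inside the half-spaces of a conservative field $\nabla\phi$. Their $\phi$ is convex and has a unique minimum. Without uniqueness, the convergence of $\phi$ along the process says little about the process itself. The gradient becomes short near the minima, and there the process can travel far while $\phi$ hardly changes.

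However, a half-space does not depend on the length of the vector that defines it. This suggests a question. *Is there always a conservative field with almost the same half-spaces as $\nabla\phi$ whose length is bounded above and below?* With a lower bound, its potential $W$ pays for all the distance travelled. With an upper bound, an error costs $W$ no more than a multiple of its size.

The lower bound alone, with $W$ of the form $\psi\circ\phi$, is the Kurdyka–Łojasiewicz (KL) inequality. It underlies the convergence theorems of Absil, Mahony and Andrews [4], of Attouch, Bolte and Svaiter [5] and, for stochastic processes, of Dereich and Kassing [6]. But there are smooth convex functions in the plane that violate it [7,8]. For quasiconvex functions, the possible irregularity in the spacing of level sets has been known since de Finetti [9]. The other standard Lyapunov function is the distance to a minimum. It does absorb summable errors, but its variable metric version, due to Combettes and Vũ [10], needs metrics that are monotone up to summable factors.

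The closest geometric results are length bounds. Manselli and Pucci [11] bounded the length of steepest descent curves of quasiconvex functions; see also [12]. Daniilidis, Deville and Durand-Cartagena [13] cover all descent curves with a uniformly acute angle in the plane, and a metric relaxation with parameter below $1/k$ in $\mathbb R^k$. For descent curves, bounds of this kind rely on each level being crossed only once, and they do not produce a Lipschitz $W$. An error, however small, can lift the path to a level set of a completely different shape, after which the same levels are crossed again.

We answer the question affirmatively, with a constant that does not depend on $\phi$. To our knowledge the question had not been considered before. The main step is an inequality for paths that may climb any number of times: in a closed path, the steps that fail to descend steeply make up a fixed fraction of the length.

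The results are stated in Section 2. Section 3 introduces cut paths and their windows. Section 4 proves the theorems and shows that the small rotation cannot be avoided.

## 2. Main Result. Uniform Resemblance and Steep Steps

Norms are Euclidean. A function $\phi:\mathbb R^k\to\mathbb R$ is *quasiconvex* if its sublevel sets are convex.

### 2.1. Uniform Resemblance and Objective of the Work

We use the terminology of [1]. The notation $Z=(X,\gamma)$ means that $Z_{t+1}=Z_t-\gamma_tX_t$ with deterministic $\gamma_t>0$. The natural filtration of $Z$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The *standard constraint* is $\sum_t\gamma_t=\infty$, $\sum_t\gamma_t^2<\infty$. The process is *locally bounded by* $\phi$ if this constraint holds and there are constants $A,B$ with

$$\mathbb E_t\|X_t\|^2\le A+B\phi(Z_t)\qquad\text{for all }t.$$

**Definition 1.** *The process $Z=(X,\gamma)$ **uniformly resembles** $\nabla\phi$ if there are constants $0<a\le b$ and $\mathcal F_t$-measurable vectors $V_t,\beta_t$ with $\mathbb E_t[X_t]=V_t+\beta_t$ such that, almost surely,*

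$$V_t\cdot\nabla\phi(Z_t)\ge a\|\nabla\phi(Z_t)\|^2,\qquad\|V_t\|\le b\|\nabla\phi(Z_t)\|,\qquad\sum_t\gamma_t\|\beta_t\|<\infty.\tag{1}$$

The first two inequalities are the usual conditions on a gradient-like drift, as in [6]. When the bias $\beta_t$ vanishes, they are a scale-invariant form of resemblance. Some strengthening of resemblance is needed for our purpose, since it imposes nothing on the expected directions at the minima.

**Example 1.** The variable metric method of [3] has $\mathbb E_t[X_t]=B_t\nabla\phi(Z_t)$, where $B_t$ is symmetric and $\mathcal F_t$-measurable with spectrum in $[a,b]$. It satisfies (1) however $B_t$ varies.

**Example 2.** Let $\phi(x,y)=\psi(x)+y^2/2$, where $\psi\ge0$ is convex and $C^2$, has bounded second derivative, and vanishes exactly on $[-1,1]$. Fix $c\in(0,1)$ and define $Z_t=(S_t,U_t)$, with $Z_0=0$, as follows. The second coordinate obeys

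$$U_{t+1}=U_t-\gamma_t(U_t+\xi_t)$$

with independent standard Gaussian $\xi_t$. The first coordinate moves a distance $c\gamma_t|U_t|$ towards a target in $\{-1,1\}$, stopping at the target if it gets there. The target is initially $1$ and changes sign upon each arrival.

Here $\nabla\phi(Z_t)=(0,U_t)$ and $\mathbb E_t[X_t]=(w_t,U_t)$ with $|w_t|\le c|U_t|$. So (1) holds with $a=1$, $b=\sqrt{1+c^2}$ and $\beta_t=0$, and $\mathbb E_t\|X_t\|^2\le1+2b^2\phi(Z_t)$. The results in [1–3] do not decide whether $Z$ converges. We return to it in Section 4.4.

Our objective is a Lyapunov function that works for all such processes.

### 2.2. Main Result

**Theorem 1.** *For every $k\ge1$ and $\alpha\in(0,\pi/2)$ there is $C=C(k,\alpha)$ with the following property. For every quasiconvex $\phi\in C^1(\mathbb R^k)$ there is a $C$-Lipschitz function $W:\mathbb R^k\to\mathbb R$ which is $C^\infty$ on $\{\nabla\phi\ne0\}$ and satisfies there*

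$$1\le\|\nabla W\|\le C,\qquad\angle(\nabla W,\nabla\phi)\le\alpha.$$

We deduce it from a version that needs no regularity and applies to steps of any size.

**Definition 2.** *Let $\delta\in(0,1]$. The step from $x$ to $y$ is **$\delta$-steep** for $\phi$ if*

$$\operatorname{dist}\big(x,\{\phi\le\phi(y)\}\big)\ge\delta\|x-y\|.$$

**Example 3.** Let $\phi$ be convex and differentiable, let $\nabla\phi(x)\neq0$, and assume the descent condition of [4],

$$\phi(x)-\phi(y)\ge\delta\|\nabla\phi(x)\|\,\|x-y\|.\tag{2}$$

Then the step is $\delta$-steep. Indeed, $\phi(z)\le\phi(y)$ implies $\|\nabla\phi(x)\|\|x-z\|\ge\phi(x)-\phi(y)$.

**Theorem 2.** *For every $k\ge1$ and $\delta\in(0,1]$ there is $C$ with the following property. Every quasiconvex $\phi:\mathbb R^k\to\mathbb R$ admits a $C$-Lipschitz function $W$ such that*

$$W(x)-W(y)\ge\|x-y\|\qquad\text{whenever the step from $x$ to $y$ is $\delta$-steep.}\tag{3}$$

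*If the set $M$ of minima of $\phi$ is not empty, we can also require $0\le W\le C\operatorname{dist}(\cdot,M)$.*

Summing (3) gives the next corollary. Nothing is assumed about the direction or the timing of the errors.

**Corollary 1.** *Let $M\neq\emptyset$ and $x_{t+1}=y_t+e_t$, where each step from $x_t$ to $y_t$ is $\delta$-steep. Then*

$$\sum_t\|x_t-y_t\|\le C\Big(\operatorname{dist}(x_0,M)+\sum_t\|e_t\|\Big).$$

*In particular, $x_t$ converges if $\sum_t\|e_t\|<\infty$.*

To state the consequence for stochastic processes, define $\sigma_t\ge0$ by

$$\sigma_0=0,\qquad\sigma_{t+1}^2=(1-\gamma_t)^2\sigma_t^2+\gamma_t^2.\tag{4}$$

**Theorem 3.** *Let $\gamma_t\in(0,1]$ satisfy the standard constraint. The following are equivalent.*

1. *$\sum_t\gamma_t\sigma_t<\infty$.*
2. *For every $k$ and every twice differentiable convex $\phi$ on $\mathbb R^k$ that has bounded Hessian and attains its minimum, every process $Z=(X,\gamma)$ that is locally bounded by $\phi$ and uniformly resembles $\nabla\phi$ converges almost surely to a (random) minimum of $\phi$.*

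*If $\gamma$ is nonincreasing, both are equivalent to $\sum_t\gamma_t^{3/2}<\infty$.*

For $\gamma_t=(t+1)^{-p}$ the condition is $p>2/3$. Dereich and Kassing [6] obtain this exponent as a sufficient condition for bounded trajectories on Łojasiewicz functions, and they point to a diffusion example suggesting that it is optimal. Theorem 3 assumes neither a Łojasiewicz inequality nor boundedness.

## 3. Cut Paths and Their Windows

A steep step comes with a hyperplane that separates its starting point from everything lower than its end. We keep only this information.

**Definition 3.** *A **cut path** with parameter $\delta\in(0,1]$ consists of points $x_0,\dots,x_n\in\mathbb R^k$, levels $\lambda_1,\dots,\lambda_n\in\mathbb R$, a set $G\subset\{1,\dots,n\}$ and, for each $i\in G$, an affine function $g_i$ whose gradient $p_i$ has norm at most $1$. With $\ell_i=\|x_i-x_{i-1}\|$, we require for every $i\in G$ that*

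$$g_i(x_{i-1})\ge\delta\ell_i,\tag{5}$$

$$g_i(x_j)\le0\qquad\text{whenever }1\le j\le n\text{ and }\lambda_j\le\lambda_i.\tag{6}$$

*The $g_i$ are the **cuts** and the $p_i$ are the **slopes**. The path is **monotone** if $G=\{1,\dots,n\}$ and $\lambda_1>\dots>\lambda_n$.*

For a monotone path, (6) says that $g_i(x_j)\le0$ for all $j\ge i$.

An interval of steps $J=\{j_0+1,\dots,j_1\}$ is again a cut path, with vertices $x_{j_0},\dots,x_{j_1}$. Its *length*, *error* and *depth* are

$$L(J)=\sum_{i\in J}\ell_i,\qquad E(J)=\sum_{i\in J\setminus G}\ell_i,\qquad D(J)=\max\big(\{0\}\cup\{g_i(x_{j_0}):i\in G\cap J\}\big).$$

Let $D^*(J)$ be the largest depth of a subinterval of $J$. We omit $J$ when it is the whole path. Since cuts are $1$-Lipschitz, (5) gives

$$g_i(x)\ge-L(J)\qquad\text{for }i\in G\cap J\text{ and every vertex }x\text{ of }J.\tag{7}$$

### 3.1. The Windows of a Minimal Counterexample

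Fix $k$ and $\delta$. We will prove an inequality $L\le CF$ in two cases:

- **(I)** for monotone cut paths, with $F=D^*$;
- **(II)** for all cut paths, with $F=D+E$.

Both proofs begin by choosing a smallest set of slopes near which the inequality fails.

**Lemma 1.** *Suppose that, in case (I) or (II), no constant $C$ gives $L\le CF$. Then there are a compact convex set $P$ of positive dimension in the closed unit ball, a point $q\in P$, and constants $\rho\in(0,1]$ and $C_1\ge1$ such that $N:=q+\rho(P-P)\subset P$ and the following holds for all small $\varepsilon>0$. Consider the paths of that case whose slopes are within $\varepsilon$ of $P$, and let $\bar p_i$ be the point of $P$ nearest to $p_i$.*

*(a) No constant $C$ gives $L\le CF$ for all these paths.*

*(b) Each of them splits into consecutive intervals $J_1,\dots,J_s,J_{s+1}$, with $s\ge0$ and $J_{s+1}$ possibly empty, such that*

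$$N\subset\operatorname{conv}\{\bar p_i:i\in G\cap J_m\}\qquad\text{for }m\le s,\tag{8}$$

$$L(J)\le C_1F(J)\qquad\text{for every interval }J\subset J_m,\ m\le s+1.\tag{9}$$

We call $J_1,\dots,J_s$ the *windows* and write $r_m=L(J_m)$ for $m\le s+1$. Note that $P$, $q$, $\rho$ and $C_1$ do not depend on $\varepsilon$.

**Proof.** Call a nonempty compact convex subset of the unit ball *tame* if there are $\varepsilon>0$ and $C$ such that $L\le CF$ for all paths with slopes within $\varepsilon$ of it. Tameness is an open condition in the Hausdorff metric, and the ball is not tame. By Blaschke's selection theorem there is a non-tame set $P$ of least mean width. Mean width increases strictly under inclusion, so every nonempty proper compact convex subset of $P$ is tame.

Single points are tame. Indeed, suppose that all slopes are within $\delta/4$ of one point. If $G$ is empty, then $L=E$. Otherwise let $j=\max G$. By (5) and (6), $p_i\cdot(x_{i-1}-x_i)\ge\delta\ell_i$ for $i\in G$. Hence

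$$D\ge g_j(x_0)=g_j(x_{j-1})+\sum_{i<j}p_j\cdot(x_{i-1}-x_i)\ge\frac\delta2(L-E)-E,$$

which bounds $L$ by a multiple of $F$ in both cases. So $P$ has positive dimension.

Take $q$ in the relative interior of $P$, and $\rho$ so small that $N$ lies in the relative interior too. Let $\rho'>0$ be the distance from $N$ to the relative boundary of $P$. If a nonempty compact convex set $P'\subset P$ misses a point of $N$, separation within the affine hull of $P$ shows that its Hausdorff distance to $P$ is at least $\rho'$. The compact convex subsets of $P$ at distance at least $\rho'$ from $P$ form a compact family of tame sets. A finite covering of this family gives $\varepsilon_0>0$ and $C_0\ge1$ that work for all its members.

Let $\varepsilon\le\varepsilon_0$. Part (a) holds because $P$ is not tame. For (b), run along the path and close a window at the first step at which the inclusion in (8) holds. What remains at the end is $J_{s+1}$.

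Let $J\subset J_m$ be a nonempty interval with last step $j$, and put $J^-=J\setminus\{j\}$. The hull of $\{\bar p_i:i\in G\cap J^-\}$ does not contain $N$, so

$$L(J^-)\le C_0F(J^-)\le C_0F(J).$$

This is also true if $G\cap J^-$ is empty, as then $L(J^-)=E(J^-)$. If $j\notin G$, then $\ell_j\le F(J)$. If $j\in G$, then $\delta\ell_j\le g_j(x_{j-1})\le D(J)+L(J^-)$. Thus (9) holds with $C_1=3C_0/\delta$. □

### 3.2. Monotone Paths

Two auxiliary results on monotone paths are needed. The averaging over slopes in the first one adapts the mean width argument of [11].

**Proposition 1.** *There is $C=C(k,\delta)$ such that $L\le CD^*$ for every monotone cut path.*

**Proof.** Suppose not, and take a path as in Lemma 1, case (I), with $\varepsilon\le1/2$. Put $\tau_j=\ell_1+\dots+\ell_j$. Define functions of the index $j\in\{0,\dots,n\}$ by

$$\bar g_i(j)=g_i(x_j)-(p_i-\bar p_i)\cdot(x_j-x_i)-\varepsilon(\tau_j-\tau_i).$$

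Since $\|x_j-x_i\|\le|\tau_j-\tau_i|$, we have

$$\bar g_i(j)\le0\ \ (j\ge i),\qquad\bar g_i(j)\ge g_i(x_j)\ \ (j\le i),\qquad|\bar g_i(j)-g_i(x_j)|\le2\varepsilon|\tau_j-\tau_i|.\tag{10}$$

A convex combination of the $\bar g_i$ has the form $\text{const}+w\cdot x_j-\varepsilon\tau_j$, where $w$ is the same combination of the $\bar p_i$. Call $w$ its slope. Two combinations with the same slope differ by a constant.

Consider a window with $r_m>0$. By (9) and (10), it has a step $i_m$ and a vertex index $j_m<i_m$ with $\bar g_{i_m}(j_m)\ge r_m/C_1$. By (7) and (10), $\bar g_i(j_m)\ge-2r_m$ for all $i\in J_m$. Let $\theta=1/(6C_1)$ and

$$N_m=(1-\theta)\bar p_{i_m}+\theta N\subset P.$$

By (8), each $w\in N_m$ is the slope of a convex combination $h$ of the $\bar g_i$, $i\in J_m$, with

$$h(j_m)\ge(1-\theta)\frac{r_m}{C_1}-2\theta r_m\ge\frac{r_m}{2C_1}.\tag{11}$$

All the sets $N_m$ occupy the same fraction $\kappa>0$ of the volume of $P$ in its affine hull, and $\kappa$ does not depend on $\varepsilon$ or on the path.

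Let $R=r_1+\dots+r_s$ and suppose $R>0$. By averaging, some $w\in P$ belongs to sets $N_{m_1},\dots,N_{m_l}$ with $m_1<\dots<m_l$ and $\sum_\nu r_{m_\nu}\ge\kappa R$. Let $h_1,\dots,h_l$ be the corresponding combinations of slope $w$. By (10), $h_\nu(j_{m_{\nu+1}})\le0$. So by (11) the constant $h_{\nu+1}-h_\nu$ is at least $r_{m_{\nu+1}}/(2C_1)$. Adding these constants and using (10) again,

$$\frac{\kappa R}{2C_1}\le h_l(j_{m_1})\le D^*+2\varepsilon R.$$

For $\varepsilon\le\kappa/(8C_1)$ we get $R\le4C_1D^*/\kappa$, which is also true if $R=0$. Since $r_{s+1}\le C_1D^*$, this contradicts Lemma 1(a). □

Next we show that the vertex which is cut off deeply can be taken to be the initial one.

**Proposition 2.** *There is $\Lambda=\Lambda(k,\delta)\ge1$ such that $L\le\Lambda D$ for every monotone cut path.*

**Proof.** Let $C\ge1/\delta$ be as in Proposition 1, and translate so that $x_0=0$. Then $g_i(x)\le D+\|x\|$, and so $\ell_i\le C(D+\|x_{i-1}\|)$. If $D=0$ the path is constant. Otherwise put $R_\nu=(8C)^\nu D$, and let $t_\nu$ be the first index with $\|x_{t_\nu}\|>R_\nu$.

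Suppose that $t_0,\dots,t_l$ exist, and let $1\le\nu\le l$. We have $\|x_{t_{\nu-1}}\|\le(1+2C)R_{\nu-1}\le R_\nu/2$. So the subpath from $x_{t_{\nu-1}}$ to $x_{t_\nu}$ has length at least $R_\nu/2$. Proposition 1 gives indices $t_{\nu-1}\le j_\nu<i_\nu\le t_\nu$ with

$$g_{i_\nu}(x_{j_\nu})\ge\frac{R_\nu}{2C}.$$

The point $u_\nu=x_{j_\nu}/R_\nu$ lies in the unit ball. Since $g_{i_\nu}(0)\le D\le R_\nu/(8C)$, we get $p_{i_\nu}\cdot u_\nu\ge3/(8C)$.

On the other hand, $g_{i_\nu}(0)\ge-R_\nu$ by (5), because $\|x_{i_\nu-1}\|\le R_\nu$. For $\mu>\nu$ we have $g_{i_\nu}(x_{j_\mu})\le0$, and therefore $p_{i_\nu}\cdot u_\mu\le R_\nu/R_\mu\le1/(8C)$.

So $u_1,\dots,u_l$ are at mutual distances at least $1/(4C)$, which forces $l\le(1+8C)^k$. With $l_0=\lfloor(1+8C)^k\rfloor+1$, the whole path lies in the ball of radius $R_{l_0}$. Hence $L\le CD^*\le C(D+R_{l_0})$. □

## 4. Proof of Main Result. Convergence without a Unique Minimum

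### 4.1. Paths That May Climb

Averaging over slopes fails for a general path, because a short climb can undo a deep cut. Property (8) provides a substitute. It says that everything lower than a window lies, up to the length of that window, in a cone whose shape is the same for all windows. The path only restarts at a higher level in windows whose length is paid for by errors. So every descent begins near the tip of such a cone, and it must make progress in the one fixed direction $q$.

**Proposition 3.** *There is $C=C(k,\delta)\ge1$ such that every cut path satisfies*

$$L\le C(D+E).$$

**Proof.** Suppose not, and apply Lemma 1 in case (II). Put

$$\Lambda=\Lambda\Big(k,\frac1{4C_1}\Big),\qquad c_1=\frac1{2C_1\Lambda},\qquad c_2=\frac{\rho c_1}4.$$

Take a path as in the lemma, with $\varepsilon\le c_2/2$. We bound $L$ by a fixed multiple of $F=D+E$. By (9) we may assume $s\ge1$. Write $E_m=E(J_m)$.

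*Step 1. The lowest point of a window is near its end.* For $m\le s$, let $\mu_m=\min_{i\in J_m}\lambda_i$, and let $z_m$ be a vertex $x_i$, $i\in J_m$, of that level. By (6), the part of $J_m$ after $z_m$ has depth $0$. By (9), its length is at most $C_1E_m$. Hence, for $2\le m\le s$, the initial vertex of $J_m$ is within $C_1E_{m-1}$ of $z_{m-1}$, and

$$\|z_m-z_{m-1}\|\le r_m+C_1E_{m-1}.\tag{12}$$

*Step 2. Clean and dirty windows.* Call the window $J_m$ *clean* if $m\ge2$ and

$$r_m>2C_1(E_m+C_1E_{m-1}),$$

and *dirty* otherwise. Since $r_1\le C_1F$, the total length $\Delta$ of the dirty windows satisfies

$$\Delta\le5C_1^2F.\tag{13}$$

If $J_m$ is clean, (9) gives $D(J_m)\ge r_m/C_1-E_m>0$. Let $f_m$ be a cut of $J_m$ that attains this depth. By Step 1,

$$f_m(z_{m-1})\ge\frac{r_m}{C_1}-E_m-C_1E_{m-1}>\frac{r_m}{2C_1},\qquad\|z_m-z_{m-1}\|\le2r_m.\tag{14}$$

In particular $f_m(z_{m-1})>0$, so (6) forces $\mu_{m-1}>\mu_m$.

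A *run* is a dirty window $J_d$ together with all the consecutive clean windows $J_{d+1},\dots,J_e$ that follow it. Put $R=r_{d+1}+\dots+r_e$, and suppose $e>d$. Then $\mu_d>\dots>\mu_e$, so $f_m(z_j)\le0$ for $d<m\le j\le e$. By (14), the points $z_d,\dots,z_e$ with the cuts $f_m$ form a monotone cut path with parameter $1/(4C_1)$. Its length is at most $2R$. It is also at least $R/(2C_1)$, because $\|z_m-z_{m-1}\|\ge f_m(z_{m-1})-f_m(z_m)$. Proposition 2 gives $m\in\{d+1,\dots,e\}$ with

$$f_m(z_d)\ge c_1R.\tag{15}$$

*Step 3. Every run advances in the same direction.* We claim that

$$q\cdot(z_d-z_e)\ge c_2R-r_d.\tag{16}$$

This is trivial if $e=d$. Otherwise let $v=z_d-z_e$, so that $\|v\|\le2R$. Let $\bar p$ be the point of $P$ nearest to the slope of the cut in (15). As $f_m(z_e)\le0$,

$$\bar p\cdot v\ge(c_1-2\varepsilon)R.$$

For $i\in G\cap J_d$ we have $g_i(z_e)\le0$ by (6), and $g_i(z_d)\ge-r_d$ by (7). So $p_i\cdot v\ge-r_d$, and (8) yields

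$$w\cdot v\ge-r_d-2\varepsilon R\qquad\text{for all }w\in N.$$

Choose $w=q+\rho(q-\bar p)$. Then

$$(1+\rho)\,q\cdot v=w\cdot v+\rho\,\bar p\cdot v\ge(4c_2-4\varepsilon)R-r_d\ge2c_2R-r_d.$$

Since $1\le1+\rho\le2$, this proves (16).

*Step 4. Summation.* Let $J_d$ now be the last dirty window, and let $T=r_1+\dots+r_d$. Add (16) over all runs but the last. Bound the moves into dirty windows by (12) and by $\|x_0-z_1\|\le r_1$. As $\|q\|\le1$ and $c_2\le1$, we obtain

$$q\cdot(x_0-z_d)\ge c_2(T-\Delta)-\Delta-(\Delta+C_1E)\ge c_2T-3\Delta-C_1E.$$

For $i\in G\cap J_d$, inequality (7) gives $p_i\cdot(x_0-z_d)=g_i(x_0)-g_i(z_d)\le D+r_d$. Since $q\in N$, (8) yields

$$q\cdot(x_0-z_d)\le D+\Delta+\varepsilon T.$$

Comparing the two bounds and using (13), we find $T\le42C_1^2F/c_2$.

For the last run, (15) gives $c_1R\le D+T$, because $\|z_d-x_0\|\le T$. Finally $D(J_{s+1})\le D+T+R$, so (9) gives $r_{s+1}\le C_1(F+T+R)$. Therefore $L=T+R+r_{s+1}$ is at most a fixed multiple of $F$. This contradicts Lemma 1(a). □

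### 4.2. Construction of the Potential

We pass from an inequality on cycles to a potential by taking a supremum over chains, as Rockafellar does in [14].

**Proof of Theorem 2.** Any finite sequence $x_0,\dots,x_n$ defines a cut path. Take $\lambda_i=\phi(x_i)$, and let $G$ be the set of $\delta$-steep steps. For $i\in G$ with $\ell_i>0$, let $x'$ be the projection of $x_{i-1}$ onto the closure of $\{\phi\le\phi(x_i)\}$, and put

$$g_i(z)=\frac{x_{i-1}-x'}{\|x_{i-1}-x'\|}\cdot(z-x').$$

If $\ell_i=0$, put $g_i=0$. Then $g_i\le0$ on $\{\phi\le\phi(x_i)\}$, and (5) and (6) hold. Let $C$ be the constant of Proposition 3.

A closed path can be relabelled cyclically so that it starts at a vertex where $\phi$ is least. Then $D=0$. Hence

$$L\le CE\qquad\text{for every closed path.}\tag{17}$$

Let $W(x)$ be the supremum of $L-CE$ over all paths from $x$ to the origin. Closing such a path with one more step and applying (17), we get $W(x)\le C\|x\|<\infty$. Now place the step from $x$ to $y$ in front of a path that starts at $y$. This gives $W(x)\ge W(y)-C\|x-y\|$ always, and $W(x)\ge W(y)+\|x-y\|$ if the step is steep. So $W$ is $C$-Lipschitz and satisfies (3).

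If $M\ne\emptyset$, take instead the supremum over all paths starting at $x$, including the path with no steps. Every cut is nonpositive on $M$, so $D\le\operatorname{dist}(x,M)$. Proposition 3 then gives $0\le W(x)\le C\operatorname{dist}(x,M)$. The rest of the argument is unchanged. □

**Proof of Theorem 1.** Let $W_0$ be the $C$-Lipschitz function given by Theorem 2 for $\delta=\frac12\sin\alpha$. On the open set $O=\{\nabla\phi\neq0\}$, write $\mathbf n=\nabla\phi/\|\nabla\phi\|$.

For $y\in O$, quasiconvexity places $\{\phi\le\phi(y)\}$ in the half-space $\{z:\mathbf n(y)\cdot(z-y)\le0\}$. So the step from $y+tu$ to $y$ is steep for every $t>0$ and every unit vector $u$ with $\mathbf n(y)\cdot u\ge\delta$. By Rademacher's theorem and (3), almost every $y\in O$ satisfies

$$\nabla W_0(y)\cdot u\ge1\qquad\text{for all such }u.\tag{18}$$

What remains is a standard smoothing. Let $(\chi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $O$ with compact supports. Let $W_j$ be a mollification of $W_0$ at a radius so small that the following hold:

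- The ball of that radius about any $y\in\operatorname{supp}\chi_j$ lies in $O$, and $\|\mathbf n-\mathbf n(y)\|\le\delta$ on it.
- $\|W_j-W_0\|_\infty(1+\|\nabla\chi_j\|_\infty)\le2^{-j-1}$.

Put $\widetilde W=W_0+\sum_j\chi_j(W_j-W_0)$. The gradient of each partial sum is, almost everywhere, a convex combination of $\nabla W_0,\nabla W_1,\dots$ plus a vector of norm at most $1/2$. The series converges uniformly, so $\widetilde W$ is $(C+\frac12)$-Lipschitz. On $O$ it equals $\sum_j\chi_jW_j$, which is smooth, and

$$\nabla\widetilde W=\sum_j\chi_j\nabla W_j+\sum_j(W_j-W_0)\nabla\chi_j.$$

By (18), $\nabla\widetilde W(y)\cdot u\ge1/2$ for every unit vector $u$ with $\mathbf n(y)\cdot u\ge2\delta=\sin\alpha$. These are the unit vectors within angle $\pi/2-\alpha$ of $\mathbf n(y)$. Therefore $\nabla\widetilde W(y)$ is within angle $\alpha$ of $\mathbf n(y)$ and has norm at least $1/2$. Take $W=2\widetilde W$. □

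### 4.3. Convergence of Uniformly Resembling Processes

The noise of a stochastic process is not summable. We first replace it by a running average, a familiar device in stochastic approximation [15].

**Proof of Theorem 3, 1 ⇒ 2.** We may assume $\min\phi=0$ and $A,B\ge0$. Let $K>0$ bound the Hessian norm, and write $\Gamma_t=\|\nabla\phi(Z_t)\|$. Since $\Gamma_t^2\le2K\phi(Z_t)$, we have $\Gamma_t\le1+K\phi(Z_t)$. Taylor's inequality and (1) give

$$\mathbb E_t\phi(Z_{t+1})\le\phi(Z_t)+\gamma_t\|\beta_t\|\big(1+K\phi(Z_t)\big)+\frac K2\gamma_t^2\big(A+B\phi(Z_t)\big).$$

By Theorem A1 in Appendix A, $\phi(Z_t)$ is almost surely bounded. So $\xi_t=X_t-\mathbb E_t[X_t]$ satisfies $\sup_t\mathbb E_t\|\xi_t\|^2<\infty$ almost surely.

Define $u_0=0$ and $u_{t+1}=(1-\gamma_t)u_t+\gamma_t\xi_t$. We claim that, almost surely,

$$\sum_t\gamma_t\|u_t\|<\infty\qquad\text{and}\qquad\sum_t\gamma_t\xi_t\ \text{ converges.}\tag{19}$$

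To see it, fix $m\in\mathbb N$ and replace $\xi_t$ by $\xi_t\mathbf 1\{\mathbb E_t\|\xi_t\|^2\le m\}$. These are square integrable martingale differences. For them, (4) gives $\mathbb E\|u_t\|^2\le m\sigma_t^2$, so the first series has finite expectation. The second series is a martingale bounded in $L^2$. Almost every outcome is unaffected by the replacement for some $m$, which proves (19).

Fix an outcome where (1) and (19) hold. Put $y_t=Z_t+u_t$ and $y_t^+=y_t-\gamma_tV_t$. Then

$$y_{t+1}=y_t^+-\gamma_t(u_t+\beta_t).$$

Let $W\ge0$ be given by Theorem 2 for $\delta=a/(4b)$. Consider $t$ so large that $Kb^2\gamma_t\le a/2$.

Suppose first that $4Kb\|u_t\|<a\Gamma_t$. Then $0<\|\nabla\phi(y_t)\|\le2\Gamma_t$, and

$$\phi(y_t)-\phi(y_t^+)\ge\gamma_t\big(a\Gamma_t^2-Kb\|u_t\|\Gamma_t\big)-\frac K2\gamma_t^2b^2\Gamma_t^2\ge\frac a2\gamma_t\Gamma_t^2.$$

Since $a\Gamma_t\le\|V_t\|\le b\Gamma_t$, the step from $y_t$ to $y_t^+$ satisfies (2), and $W(y_t^+)\le W(y_t)-a\gamma_t\Gamma_t$.

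Otherwise $\Gamma_t\le4Kb\|u_t\|/a$, and the Lipschitz bound gives $W(y_t^+)\le W(y_t)+Cb\gamma_t\Gamma_t$. In both cases, for a constant $C'$,

$$W(y_{t+1})\le W(y_t)-a\gamma_t\Gamma_t+C'\gamma_t\big(\|u_t\|+\|\beta_t\|\big).$$

Summing, we get $\sum_t\gamma_t\Gamma_t<\infty$. Hence $Z_t=Z_0-\sum_{j<t}\gamma_j(V_j+\beta_j+\xi_j)$ converges. As $\sum_t\gamma_t=\infty$, the gradient vanishes at the limit, which is therefore a minimum. □

### 4.4. Convergence of the Process in Example 2

**Proof of Theorem 3, 2 ⇒ 1.** In Example 2, $U_t$ is a centered Gaussian variable with variance $\sigma_t^2$. If $\sum_t\gamma_t|U_t|=\infty$, every target is reached, so $S_t$ visits both $-1$ and $1$ infinitely often.

Suppose that $Z$ converges with positive probability. Then for some $m$ the event $H=\{\sum_t\gamma_t|U_t|\le m\}$ has probability $p>0$. Choose $c_0>0$ such that a standard Gaussian variable lies in $(-c_0,c_0)$ with probability at most $p/2$. Then $\mathbb E[|U_t|\mathbf 1_H]\ge c_0\sigma_tp/2$, and so

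$$\frac{c_0p}2\sum_t\gamma_t\sigma_t\le m.$$

This proves the implication. Nonincreasing rates are treated in Appendix B. □

So the process of Example 2 converges almost surely if $\sum_t\gamma_t\sigma_t<\infty$, and almost surely fails to converge otherwise. This is true however close $b/a$ is to $1$.

### 4.5. The Price of a Small Angle

**Proposition 4.** *For $k\ge2$ and $0<\alpha<\pi/6$, the constant of Theorem 1 satisfies*

$$C(k,\alpha)\ge\sqrt2\,\sin\alpha\,\Big(e^{\frac\pi4\cot3\alpha}-1\Big),$$

*even if only smooth convex functions with bounded Hessian are considered. In particular, Theorem 1 fails for $\alpha=0$.*

**Proof.** We work in the plane; for $k>2$, let $\phi$ be independent of the other variables. Use polar coordinates $(r,\vartheta)$ with unit vectors $e_r,e_\vartheta$. Put $R=e^{\frac\pi4\cot3\alpha}$ and $S=\{1\le r\le R,\ 0\le\vartheta\le\pi/2\}$.

The function $f=re^{m\vartheta}$ is convex on the half-plane $-\pi/4<\vartheta<3\pi/4$, since its Hessian is $(1+m^2)r^{-1}e^{m\vartheta}e_\vartheta e_\vartheta^\intercal$. Its gradient is a positive multiple of $e_r+me_\vartheta$. Take the supremum of its tangent planes at the points of a compact neighborhood of $S$ in that half-plane, and mollify it. For large $m$ and a small radius, the result is a smooth convex $\phi$ with bounded Hessian whose gradient on $S$ is nonzero and within angle $\alpha$ of $e_\vartheta$.

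Let $W$ be as in Theorem 1. On $S$, $\nabla W$ is within angle $2\alpha$ of $e_\vartheta$. The curve

$$r=\exp\big(\min(\vartheta,\pi/2-\vartheta)\cot3\alpha\big),\qquad0\le\vartheta\le\pi/2,$$

lies in $S$, makes the angle $\pi/2-3\alpha$ with $e_\vartheta$, and has length at least $2(R-1)$. Along it, $W$ increases at rate at least $\sin\alpha$. Its endpoints are at distance $\sqrt2$, so $\sqrt2\,C\ge2(R-1)\sin\alpha$. □

## 5. Conclusions

The half-spaces of a convex gradient are, up to an arbitrarily small rotation, those of a conservative field whose length lies between two constants independent of the function. Its potential decreases at least by the distance travelled along every steep step, and an error raises it by at most a multiple of its size. This is enough to remove the uniqueness of the minimum from the convergence theory of uniformly resembling processes, and to identify the learning rates for which that is possible.

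Our proof of Lemma 1 uses compactness and gives no explicit value of $C(k,\alpha)$. We do not know whether the exponential order in Proposition 4 is the true one in the plane, nor how fast the constant grows with the dimension. It would also be useful to know for which convex functions $W$ can be computed efficiently.

## Appendix A. The Robbins–Siegmund Theorem

We use the following special case of the result in [16].

**Theorem A1.** *Let $Y_t,a_t,b_t$ be nonnegative $\mathcal F_t$-measurable random variables with $\mathbb E_t[Y_{t+1}]\le(1+a_t)Y_t+b_t$. Then $Y_t$ converges to a finite limit almost surely on the event $\{\sum_ta_t<\infty,\ \sum_tb_t<\infty\}$.*

## Appendix B. Nonincreasing Learning Rates

Let $\gamma_t\in(0,1]$ be nonincreasing. We prove that $\sum_t\gamma_t\sigma_t$ and $\sum_t\gamma_t^{3/2}$ converge or diverge together.

Define $s_t>0$ by $s_0^2=\gamma_0$ and $s_{t+1}^2=(1-\gamma_t)s_t^2+\gamma_t^2$. By induction, $s_t\ge\sigma_t$ and $s_t^2\ge\gamma_t$. The second inequality gives $s_{t+1}\le s_t$. Hence

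$$\gamma_t\sigma_t\le\gamma_ts_t=\frac{s_t^2-s_{t+1}^2+\gamma_t^2}{s_t}\le2(s_t-s_{t+1})+\gamma_t^{3/2},$$

and $\sum_t\gamma_t\sigma_t\le2+\sum_t\gamma_t^{3/2}$.

Conversely, let $\pi_t=\prod_{j<t}(1-\gamma_j)$, so that $\sum_t\gamma_t\pi_t\le1$. The sequence $\sigma_t^2+\pi_t^2$ satisfies the recursion in (4) and starts at $1$. Since $(1-\gamma)^2\gamma/2+\gamma^2\ge\gamma/2$, induction gives $\sigma_t^2+\pi_t^2\ge\gamma_t/2$. Therefore

$$\sum_t\gamma_t^{3/2}\le\sqrt2\,\Big(1+\sum_t\gamma_t\sigma_t\Big).\qquad\square$$
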